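# A Counting Proof of the Covering-Radius Bound for Proxy-Based Deep Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based deep metric learning (DML) compares the samples with a few class representatives instead of with each other. Gürbüz, Can and Alatan bound the resulting change in the empirical loss using the covering radius of the representatives, the training error and a confidence term. We prove their bound by a chain of two elementary inequalities. The proof uses no probability, so the confidence term disappears and the bound holds for every dataset and every parameter. The coefficient of the training error depends on how many samples one representative serves, and we show that this dependence is unavoidable. In particular, the coefficient 1 in the last line of the original proof is not valid in general.

## 1. Introduction

Deep metric learning (DML) fits an embedding by penalizing same-class pairs that lie far apart and different-class pairs that lie close together. A dataset of $n$ samples has $n^2$ pairs. Proxy-based methods keep only the pairs whose first member is one of $m$ class representatives, or *anchors*. This leads to the question: *how large can the loss on all pairs be when the loss on the anchor pairs is small?*

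The main theorem of Gürbüz, Can and Alatan [1, Prop. 4.2] answers in terms of the radius $\delta_s$ at which the anchors cover their classes. Although the theorem compares two finite sums, its proof passes through the data distribution. It splits the difference into four terms, introduces a second covering radius, and applies the Hoeffding and Bretagnolle–Huber–Carol inequalities.

These steps can all be avoided. Let $g_i\geqslant0$ be the average loss of sample $i$ against the dataset, so that the training error $e$ is the mean of $g$ over the anchors. If the loss is $\zeta$-Lipschitz and anchor $a$ covers sample $i$, then

$$
g_i\;\leqslant\;\zeta\delta_s+g_a\;\leqslant\;\zeta\delta_s+m\,e .
$$

Averaging over $i$ proves the theorem, whose $\mathcal O$-notation treats $m$ as a constant. Counting how often each anchor is used replaces $m$ by a sharp factor at no extra cost.

## 2. Related Work

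Our contributions are *i)* a short deterministic proof of [1, Prop. 4.2], *ii)* the optimal coefficient of its training error term, and *iii)* a version for learned proxies that need not coincide with embedded samples. Both inequalities in our proof are familiar from other settings, which we now credit.

**Proxy-based DML.** Movshovitz-Attias et al. [2, §4.2] replace samples by their proxies and bound a triplet loss by a proxy loss weighted with multiplicities. Our first inequality is the same replacement. The theorem of [1] concerns the *unweighted* anchor loss, and we know of no earlier proof of it besides the one given there.

**Core-set bounds.** Sener and Savarese [3] introduced the covering-radius bound for classification, assuming zero loss at the selected points. Mahmood et al. [4] give a deterministic bound with the Wasserstein distance in place of the radius. Closest to our argument is the cell bound of Equilbey [5, Prop. 1]. It compares the full loss deterministically with the loss of the selected points weighted by their cell sizes, and it allows nonzero training loss. We need only one direction of that comparison. Nonnegativity then removes the weights and supplies the other direction.

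**Density ratios.** Our second inequality is the finite form of a standard change of measure: a density ratio of at most $\kappa$ multiplies the mean of a nonnegative function by at most $\kappa$. Bounded density ratios are used in domain adaptation, for example in [6].

**Generalization bounds.** Xu and Mannor [7] compare expected and empirical losses by partitioning the sample space, and Bellet and Habrard [8] extend this to pairs. Our main proof uses neither result. We recall their argument in §4.3 only to pass to the expected loss.

## 3. Notation and Problem Definition

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is a compact subset of a Euclidean space and $\mathcal Y=\{1,\dots,C\}$. The dataset consists of $z_i=(x_i,y_i)$ for $i\in[n]=\{1,\dots,n\}$. The loss $\ell(z,z';\theta)$ is a penalty with values in $[0,L]$. It is $\zeta$-Lipschitz in each of $x$ and $x'$ when the labels and the parameter $\theta$ are fixed. The main example is the contrastive loss of an embedding $f(\cdot;\theta)$,

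$$
\ell(z_i,z_j;\theta)=\big(y_{ij}(\|f(x_i;\theta)-f(x_j;\theta)\|_2-\beta)+\alpha\big)_+ , \tag{3.1}
$$

where $\beta\geqslant\alpha>0$, and $y_{ij}$ is $1$ for equal labels and $-1$ otherwise.

The anchors form a set $s\subseteq[n]$ of size $m$ that covers each class at radius $\delta_s$. That is, there is a map $\pi:[n]\to s$ with

$$
y_{\pi(i)}=y_i\quad\text{and}\quad\|x_i-x_{\pi(i)}\|_2\leqslant\delta_s\qquad\text{for all } i\in[n]. \tag{3.2}
$$

We compare the loss on all pairs with the loss on the anchor pairs:

$$
R(\theta)=\frac1{n^2}\sum_{i\in[n]}\sum_{j\in[n]}\ell(z_i,z_j;\theta),\qquad
e(\theta)=\frac1{mn}\sum_{a\in s}\sum_{j\in[n]}\ell(z_a,z_j;\theta).
$$

Training returns a minimizer $\mathcal A=\mathcal A_{s\times[n]}$ of $e$, and $e(\mathcal A)$ is the training error.

**The statement to be proved** [1, Prop. 4.2]. For i.i.d. data from a distribution $p_{\mathcal Z}$, with probability at least $1-\gamma$,

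$$
|R(\mathcal A)-e(\mathcal A)|\leqslant\mathcal O(\zeta\delta_s)+\mathcal O(e(\mathcal A))+\mathcal O\Big(L\sqrt{\tfrac{\log(1/\gamma)}{n}}\Big). \tag{3.3}
$$

The proof in [1] ends with the explicit right-hand side

$$
\zeta\big(3\delta_s+\varepsilon(n)\big)+e(\mathcal A)+L\Big(\sqrt{\tfrac{\log(1/\gamma)}{2n}}+\sqrt{\tfrac{2m\log2+2\log(1/\gamma)}{n}}\Big), \tag{3.4}
$$

where $\varepsilon(n)$ is the radius at which the dataset covers $\mathcal Z$. The last term shows that the notation in (3.3) suppresses dependence on $m$. We keep all such dependence explicit.

## 4. Method

We first establish (3.3) and its consequence for proxies. We then show that our coefficient cannot be improved, and finally pass to the expected loss. The proofs are in the appendix. The whole proof of (3.3) is §A.1, which depends on no other result.

### 4.1. Counting the Samples per Anchor

Fix any map $\pi$ as in (3.2). Define its *load* as the largest number of samples served by one anchor, divided by the average number:

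$$
\kappa=\frac mn\,\max_{a\in s}|\pi^{-1}(a)|,\qquad\text{so that}\quad 1\leqslant\kappa\leqslant m. \tag{4.1}
$$

**Proposition 4.1 (main result).** *For every dataset, every anchor set satisfying (3.2) and every $\theta$,*

$$
R(\theta)\leqslant\zeta\delta_s+\kappa\,e(\theta)
\qquad\text{and}\qquad
|R(\theta)-e(\theta)|\leqslant\zeta\delta_s+\max\{1,\kappa-1\}\,e(\theta).
$$

Taking $\theta=\mathcal A$ gives (3.3) with probability one and without its third term. The anchors may depend on the data in any way. The proof needs neither the upper bound $L$, nor symmetry of the loss, nor continuity in its second argument.

The load is often much smaller than $m$, because an anchor serves only its own class. With classes of equal size and $r$ anchors per class, $\kappa\leqslant r$ regardless of $n$ and $C$. Whenever $\kappa\leqslant2$, the bound is $\zeta\delta_s+e(\theta)$, which improves on (3.4).

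The same argument applies directly in the embedding space. Let $\rho_1,\dots,\rho_m$ be labeled proxy vectors, with at least one per class. Let $\hat\ell(\rho_a,z_j;\theta)$ be the loss (3.1) with $\rho_a$ and its label in place of $f(x_i;\theta)$ and $y_i$. Write $\hat e(\theta)$ for its mean over $a\in[m]$ and $j\in[n]$.

**Corollary 4.2.** *Assign each sample $i$ to a proxy $\rho_{\pi(i)}$ of its class. Let $\kappa$ be the load of this assignment and $\delta_\rho=\max_i\|f(x_i;\theta)-\rho_{\pi(i)}\|_2$. Then the contrastive loss satisfies*

$$
R(\theta)\leqslant\delta_\rho+\kappa\,\hat e(\theta).
$$

Together with §4.3, this makes [1, Cor. 4.3] quantitative. The corollary itself requires no Lipschitz estimate for the network, and the proxies need not be embeddings of samples.

### 4.2. Determining the Optimal Coefficient

One might hope to prove (3.3) with an absolute constant in front of $e(\mathcal A)$, as (3.4) suggests. That stronger statement is false.

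**Proposition 4.3.** *Let $m\geqslant4$ be even and $2<\kappa_0<m$. There is a two-class problem satisfying the hypotheses of §3, with i.i.d. data and $m/2$ anchors per class, in which almost surely $\delta_s=\varepsilon(n)=0$ for all large $n$ and*

$$
\kappa\to\kappa_0,\qquad e(\mathcal A)\to e_0,\qquad R(\mathcal A)-e(\mathcal A)\to(\kappa_0-1)\,e_0
$$

*for a constant $e_0>0$. If $\kappa_0<m/2$, all these conclusions except the one on $\varepsilon(n)$ can be obtained with the contrastive loss and equiprobable classes.*

In these examples the first and third terms of (3.3) vanish in the limit, whatever their constants. The coefficient of $e(\mathcal A)$ must therefore be at least $\kappa_0-1$, which matches Proposition 4.1. Letting $\kappa_0$ approach $m$ shows that our worst-case coefficient $m-1$ is also optimal.

In particular, (3.4) is not a valid bound in general. For $m=4$ and $\kappa_0=3$, the difference in our first example tends to $3/8$, while (3.4) tends to $3/16$. The gap in [1] is in the estimate of its term (T2.1), which treats each factor $|1-m|\pi^{-1}(a)|/n|$ as at most $1$. This holds exactly when $\kappa\leqslant2$, the range in which Proposition 4.1 recovers (3.4).

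Nonnegativity of the loss, implicit in [1], is also necessary. Subtracting $e_0$ from the loss in these examples sends $e(\mathcal A)$ to zero and leaves the difference unchanged.

### 4.3. Passing to the Expected Loss

Probability is needed only to go beyond the dataset. For completeness we include the argument of [7] in a form that also gives the companion result [1, Prop. 4.1].

Fix $\delta>0$ and a partition of $\mathcal Z$ into $K$ Borel cells, each contained in one class and of diameter at most $\delta$. Any class-wise $\delta/2$-cover of $\mathcal Z$ with $K$ points provides such a partition.

**Proposition 4.4.** *For i.i.d. data, with probability at least $1-\gamma$, every $G:\mathcal Z\to[0,L]$ that is $\zeta$-Lipschitz in $x$ for each label satisfies*

$$
\Big|\mathbb E_z[G(z)]-\frac1n\sum_{i\in[n]}G(z_i)\Big|\leqslant\Delta:=\zeta\delta+L\sqrt{\frac{K\log2+\log(1/\gamma)}{2n}} .
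$$

Taking $G=\mathbb E_{z'}[\ell(\cdot,z';\theta)]$ gives [1, Prop. 4.1], uniformly in $\theta$, with the sample playing the role of the anchor set. A second application, to $G=\frac1n\sum_i\ell(z_i,\cdot\,;\theta)$, shows that the expected pair loss is within $2\Delta$ of $R(\theta)$. On the same event, Proposition 4.1 therefore yields

$$
\mathbb E_{z,z'}[\ell(z,z';\mathcal A)]\leqslant\zeta\delta_s+\kappa\,e(\mathcal A)+2\Delta .
$$

## 5. Conclusion

The covering-radius bound of Gürbüz, Can and Alatan follows from replacing each sample by its anchor and counting how often each anchor occurs. This proof removes the confidence term and gives the optimal coefficient of the training error. It also shows that the balance of a cover matters along with its radius, since the loss at a heavily used anchor is underrepresented in the training error.

## A. Appendix

### A.1. Proof for Proposition 4.1

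Put $g_i=\frac1n\sum_j\ell(z_i,z_j;\theta)\geqslant0$. By (3.2) and the Lipschitz property, $g_i\leqslant\zeta\delta_s+g_{\pi(i)}$. Each anchor occurs at most $\kappa n/m$ times among $\pi(1),\dots,\pi(n)$, so

$$
R(\theta)=\frac1n\sum_{i\in[n]}g_i
\;\leqslant\;\zeta\delta_s+\frac1n\sum_{i\in[n]}g_{\pi(i)}
\;\leqslant\;\zeta\delta_s+\frac{\kappa}{m}\sum_{a\in s}g_a
=\zeta\delta_s+\kappa\,e(\theta).
$$

Since also $R(\theta)\geqslant0$, we have $-e(\theta)\leqslant R(\theta)-e(\theta)\leqslant\zeta\delta_s+(\kappa-1)\,e(\theta)$. ∎

### A.2. Proof for Corollary 4.2

Put $\hat g_a=\frac1n\sum_j\hat\ell(\rho_a,z_j;\theta)\geqslant0$. For fixed labels, (3.1) is a 1-Lipschitz function of the distance. The triangle inequality therefore gives $g_i\leqslant\delta_\rho+\hat g_{\pi(i)}$. Averaging over $i$ as in §A.1 gives $R(\theta)\leqslant\delta_\rho+\frac\kappa m\sum_a\hat g_a=\delta_\rho+\kappa\,\hat e(\theta)$. ∎

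### A.3. Proof for Proposition 4.3

Put $p=\kappa_0/m>1/m$. In both examples below, $p_{\mathcal Z}$ consists of $m$ atoms, half in each class, and the largest mass is $p$. Let $s$ index the first occurrence of each atom, and let $\hat p_u$ be the empirical frequency of an atom $u$.

Almost surely, all atoms have appeared once $n$ is large. Then $|s|=m$, $\delta_s=0$, and $\pi$ sends each sample to the anchor equal to it. By the strong law of large numbers, $\kappa=m\max_u\hat p_u\to\kappa_0$.

**A general loss.** Take $\mathcal X=\{1,\dots,m/2\}$ and $\mathcal Y=\{1,2\}$. Give one point $u\in\mathcal Z$ mass $p$, and divide the remaining mass equally among the other points. For all $\theta$, let $\ell(z,z';\theta)$ be $1$ if $z=z'=u$ and $0$ otherwise.

The hypotheses hold with $\zeta=L=1$, and every $\theta$ is a minimizer. Every point of $\mathcal Z$ is an atom, so $\varepsilon(n)=0$ for large $n$. Finally,

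$$
e(\mathcal A)=\frac{\hat p_u}{m}\to\frac pm=:e_0,\qquad R(\mathcal A)=\hat p_u^{\,2}\to p^2=\kappa_0e_0 .
$$

**The contrastive loss.** Suppose $p<1/2$. Take $\mathcal X=[-4,4]$ and $f(x;\theta)=\theta x$ with $\theta\in[0,1]$, and set $\beta=7/2$ and $\alpha=1/2$. A pair at embedded distance $d$ costs $(d-3)_+$ within a class and $(4-d)_+$ across classes. The hypotheses hold with $\zeta=1$ and $L=5$.

Give mass $p$ to each of $u=(1,1)$ and $v=(-1,2)$. Divide the remaining mass equally among $m/2-1$ points of class 1 in $[3,4]$ and $m/2-1$ points of class 2 in $[-4,-3]$.

At $\theta=1$, atoms of the same class are at distance at most $3$. Atoms of different classes are at distance at least $4$, except for $u$ and $v$. Thus the pairs $(u,v)$ and $(v,u)$ cost $2$, and all other pairs cost $0$. For $\theta<1$ those two pairs cost $4-2\theta>2$, so $\mathcal A=1$. Hence

$$
e(\mathcal A)=\frac{2(\hat p_u+\hat p_v)}{m}\to\frac{4p}{m}=:e_0,\qquad R(\mathcal A)=4\hat p_u\hat p_v\to4p^2=\kappa_0e_0 . \qquad ∎
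$$

*Remark.* Fixing $s=[m]$ before drawing the data does not permit a smaller coefficient in (3.3). With a probability $q>0$ independent of $n$, the first $m$ samples are the $m$ distinct atoms. The limits above hold almost surely on that event, so the same lower bound applies for every $\gamma<q$.

### A.4. Proof for Proposition 4.4

Write $P=p_{\mathcal Z}$, let $P_n$ be the empirical measure, and put $t=\sqrt{(K\log2+\log(1/\gamma))/(2n)}$. Hoeffding's inequality [9] states that a fixed Borel set $U$ satisfies $P(U)-P_n(U)>t$ with probability at most $\exp(-2nt^2)=2^{-K}\gamma$. There are at most $2^K$ unions of cells, and they are closed under complement. Hence, with probability at least $1-\gamma$, all of them satisfy $|P(U)-P_n(U)|\leqslant t$.

On this event, take any $G$ as in the statement. Let $h$ equal, on each cell, the infimum of $G$ over that cell. Then $0\leqslant G-h\leqslant\zeta\delta$, so the means of $G-h$ under $P$ and $P_n$ differ by at most $\zeta\delta$. Each set $\{h>\tau\}$ is a union of cells, so the means of $h$ differ by

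$$
\Big|\int_0^L\big(P(h>\tau)-P_n(h>\tau)\big)\,d\tau\Big|\leqslant Lt .
$$

Adding the two estimates gives $\zeta\delta+Lt=\Delta$. ∎
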